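# Covert Communication When the Receiver and the Eavesdropper Face Different Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study covert communication over memoryless additive-noise channels where the receiver's noise and the eavesdropper's noise may have different densities. For an arbitrary receiver noise density, and under regularity assumptions on the eavesdropper's noise, we determine the square-root scaling constant. It is given by the least variance of a statistic whose mean shift at the eavesdropper dominates the divergence at the receiver. When the constant is finite, we also find its tradeoff with the key length. We then show that the square-root law can fail even though both densities are positive everywhere. For every pair of generalized Gaussian noises we find the order of growth of the message length, and on part of the range where the law fails we find the leading constant. For generalized Gaussian receiver noise of shape above $1/2$ and eavesdropper noise with symmetric power-law tails, we determine when the law fails and give the exact asymptotics in that case.

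## I. Introduction

In covert communication, a transmitter sends a message to a receiver while an eavesdropper remains unsure whether anything was sent. Bash, Goeckel, and Towsley [1] showed that, over $n$ uses of a Gaussian channel, the message length grows like $\sqrt n$. This *square-root law* was proved for binary symmetric channels in [2]. Wang, Wornell, and Zheng [3] computed its scaling constant $L$ for discrete memoryless channels (DMCs) and Gaussian channels. Bloch [4] treated different DMCs to the receiver and the eavesdropper and found the necessary key length. Later work on continuous alphabets covers noncoherent fading [5] and Gaussian channels with nonvanishing error probability [6].

Bouette, Luzzi, and Wang [8], extending [7], considered additive noise $Z$ with a general probability density function (PDF) $p$, the receiver and the eavesdropper observing the same output. Under integrability conditions they proved
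$$L\le\sqrt{2\operatorname{Var}[\ln p(Z)]}.$$
They proved equality when, among other conditions, the PDFs proportional to $p^{1-\gamma}$ are possible output PDFs for small $\gamma>0$. They left open how to extend these two theorems to different noise distributions, apart from the known case of two Gaussians.

In this work we give such an extension. Our upper bound (Theorem 1) replaces $-\ln p$ by any *dominating statistic* with an exponential moment, and it contains the bound of [8]. If the eavesdropper's noise is regular (Assumption 1), then the best dominating statistic gives $L$ exactly, whatever the receiver's PDF (Theorem 2). Regular noises include all generalized Gaussian, exponential, Student, and symmetric stable distributions.

With two different noises, $L$ can be infinite. Let the receiver's noise be generalized Gaussian of shape $\beta$.

- If the eavesdropper's noise is generalized Gaussian of shape $\alpha$, the square-root law holds if and only if $\beta>\frac12$ or $\alpha<2\beta+\frac12$. Theorem 3 gives the order of growth in all other cases, and the leading constant when also $\alpha\le\beta+1$.
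- If $\beta>\frac12$ and the eavesdropper's PDF is positive, continuous, and asymptotic to a multiple of $|w|^{-1-\alpha}$, the law holds if and only if $\alpha>2\beta$. Theorem 4 gives the exact asymptotics otherwise.

For DMCs, a $\sqrt n\ln n$ law is known to arise when absolute continuity fails at the receiver [4]. No such failure occurs in the two families above. A related effect under a power constraint was found by Prelov [9]: the order of the weak-signal capacity depends on the tails and zeros of the noise PDF.

Section II states the problem. Sections III and IV prove the upper bound and its tightness, and Section V gives examples. Section VI treats the failure of the square-root law, Section VII the key length, and Section VIII concludes.

## II. Problem Setup

Information is measured in nats. We write $\varphi_X$ for the characteristic function of $X$, and $\mathbb E[W;\mathcal A]$ for $\mathbb E[W\mathbf 1_{\mathcal A}]$. The receiver and the eavesdropper observe, respectively,
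$$Y_i=X_i+Z_i,\qquad V_i=X_i+N_i,\qquad i=1,\dots,n.\tag{1}$$
The $Z_i$ are independent and identically distributed (i.i.d.) with PDF $p$, and the $N_i$ are i.i.d. with PDF $q$. The dependence between the two sequences plays no role. The model of [8] is the case $p=q$.

The message and a secret key are uniform on finite sets $\mathcal M$ and $\mathcal K$, and are independent of each other and of the noise. A deterministic encoder maps them to $X^n\in\mathbb R^n$. The decoder sees $Y^n$ and the key. For a given $\Delta>0$ we require
$$D(P_{V^n}\|P_{N^n})\le\Delta.\tag{2}$$
Let $A_n=A_n(\Delta,\epsilon)$ be the supremum of $\ln|\mathcal M|$ over codes that satisfy (2) and have average error probability at most $\epsilon$. As in [3], [8],
$$L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{n\Delta}}.\tag{3}$$
We write $A_n\simeq a_n$ if the lower and upper limits of $A_n/a_n$ both tend to $1$ as $\epsilon\downarrow0$. Statements $A_n=\Theta(a_n)$ hold for each fixed $\epsilon\in(0,1)$.

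Define
$$d_Z(x)=D(P_{x+Z}\|P_Z),\qquad d_N(x)=D(P_{x+N}\|P_N),\qquad \mathcal S=\{x:d_N(x)<\infty\}.$$
Let $\ell_x(w)=q(w-x)/q(w)$ on $\{q>0\}$, and let $G(r)=\mathbb P\{|N|>r\}$. Put $\langle f,g\rangle=\mathbb E[f(N)g(N)]$ and $\|f\|^2=\langle f,f\rangle$.

For a single input $X$ independent of the noise, put $Y=X+Z$ and $V=X+N$. We call $X$ *$\delta$-covert* if it takes finitely many values and $D(P_V\|P_N)\le\delta$. Its values then lie in $\mathcal S$. Let $C(\delta)$ be the supremum of $I(X;Y)$ over such inputs. All estimates for $\delta\downarrow0$ below are uniform over $\delta$-covert inputs.

We use four standard inequalities:
$$I(X;Y)\le\mathbb E\,d_Z(X),\tag{4}$$
$$\frac{(u-v)^2}{2\max\{u,v\}}\le u\ln\frac uv-u+v\le\frac{(u-v)^2}{2\min\{u,v\}},\tag{5}$$
$$\mathbb Ef(V)\le D(P_V\|P_N)+\ln\mathbb Ee^{f(N)},\tag{6}$$
and, for bounded $f$ and $\delta$-covert $X$,
$$\mathbb Ef(V)-\mathbb Ef(N)\le\sqrt{2\delta}\,\|f\|+\delta\sup|f|.\tag{7}$$
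The last follows by applying (6) to $tf$, using Bernstein's bound $\ln\mathbb Ee^{t(f-\mathbb Ef)}\le t^2\|f\|^2/(2-\frac23t\sup|f|)$, and optimizing $t$; see [10].

The next lemma adapts the coding arguments of [3], [4].

**Lemma 1:** Fix $\epsilon\in(0,1)$.

1. $(1-\epsilon)A_n\le nC(\Delta/n)+1$.
2. For each $n$, take any input $X$ with $\mathbb E\,d_N(X)<\infty$ and a number $\tau_n\ge2$. Let $\imath=\ln(p(Z)/p_Y(Y))$ and $I_n=\mathbb E\min\{\imath,\tau_n\}$. If $\limsup nD(P_V\|P_N)<\Delta$ and $nI_n/\tau_n\to\infty$, then $A_n\ge(1-o(1))nI_n$.

*Proof:* Given a code, let $X$ have the input distribution averaged over messages, keys, and time. The chain rule and convexity give $nD(P_V\|P_N)\le\Delta$. Fano's inequality and concavity give $(1-\epsilon)\ln|\mathcal M|-1\le I(X^n;Y^n)\le nI(X;Y)$. This proves 1).

For $\tau\ge2$ and all real $v$,
$$\min\{v,\tau\}^2\le2\tau\big(\min\{v,\tau\}+e^{-v}-1\big).$$
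Indeed, the bracket is at least $v^2/2$ for $v\le0$, at least $v^2/(2+v)$ for $0\le v\le\tau$, and at least $\tau/2$ for $v>\tau$. Since $\mathbb E[e^{-\imath}\mid X]\le1$, it follows that
$$\mathbb E[\min\{\imath,\tau_n\}\mid X]\ge0,\qquad \mathbb E[\min\{\imath,\tau_n\}^2]\le2\tau_nI_n.\tag{8}$$
Draw $|\mathcal M||\mathcal K|$ codewords with i.i.d. $P_X$ entries, where $\ln|\mathcal M|\le(1-2\theta)nI_n$ and $\theta>0$. By Shannon's threshold-decoding bound [11, Theorem 18.5] and Chebyshev's inequality, the expected error probability is at most $2\tau_n/(\theta^2nI_n)+e^{-\theta nI_n}$, which tends to zero.

Let $\jmath=\sum_i\ln(q(N_i)/p_V(V_i))$. Jensen's inequality over the codewords not sent, as in [12], bounds the expected left-hand side of (2) by
$$nD(P_V\|P_N)+\mathbb E\ln\Big(1+\frac{e^{\jmath}}{|\mathcal M||\mathcal K|}\Big).\tag{9}$$
Since $I(X;V)<\infty$, the second term vanishes as $|\mathcal K|\to\infty$. By Markov's inequality, (2) then holds with probability bounded away from zero. Hence, for large $n$, some code is both covert and reliable. ∎

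## III. A General Upper Bound on $L$

**Definition 1:** A function $f$ with $\|f\|<\infty$ is a *dominating statistic* if, for every $x\in\mathcal S$, the variable $f(x+N)$ is integrable and
$$\mathbb Ef(x+N)-\mathbb Ef(N)\ge d_Z(x).\tag{10}$$

**Theorem 1:** For arbitrary PDFs $p$ and $q$, if $f$ is a dominating statistic and $\mathbb Ee^{t_0f(N)}<\infty$ for some $t_0>0$, then
$$L\le\sqrt{2\operatorname{Var}[f(N)]}.\tag{11}$$

*Proof:* We may assume $\mathbb Ef(N)=0$. Dominated convergence gives $\ln\mathbb Ee^{tf(N)}=t^2\|f\|^2/2+o(t^2)$ as $t\downarrow0$. For $\delta$-covert $X$, (4), (10), and (6) give
$$I(X;Y)\le\mathbb Ef(V)\le\frac\delta t+\frac t2\|f\|^2+o(t).$$
Take $t=c\sqrt\delta$, optimize over $c>0$, and apply Lemma 1. ∎

*Remark 1:* If $p=q$, then $f=-\ln p$ satisfies (10) with equality. Theorem 1 therefore gives [8, Theorem 1] whenever $\operatorname{Var}[\ln p(Z)]<\infty$ and $\int p^\zeta<\infty$ for some $\zeta\in(0,1)$.

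## IV. Tightness of the Upper Bound

The following assumption concerns only the eavesdropper. It allows cusps and jumps of $q$ in a bounded region.

**Assumption 1:** The set $\{q>0\}$ is $\mathbb R$ or $(0,\infty)$, and $\mathbb E|N|^{2\eta}<\infty$ for some $\eta>0$. There are constants $b\ge1$ and $w_0\ge0$, and a function $\psi$ with $\|\psi\|<\infty$, such that for all $x$ in the closure of $\{q>0\}$:

1. $\ell_x(w)\le b$ for $|w|\le w_0$;
2. $\|(\ell_x-1-x\psi)\mathbf 1\{|w|>w_0\}\|\le bx^2$ if $|x|\le1$;
3. $\mathbb E[\ell_x(N)^3]\le b\,G(|x|/2)^{-b}$.

Under this assumption $\mathcal S$ is the closure of $\{q>0\}$, and $d_N$ is locally bounded on $\mathcal S$.

Let $\nu$ range over finitely supported nonnegative measures on $\mathcal S\setminus\{0\}$, and write $|\nu|$ for the total mass. For $u:\mathcal S\to(-\infty,\infty]$ with $u(0)=0$, put $\nu(u)=\sum_x\nu(x)u(x)$ and
$$g_\nu=\sum_x\nu(x)(\ell_x-1),\qquad\Lambda(u)=\sup\{\nu(u):\|g_\nu\|^2\le2\}.\tag{12}$$

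**Theorem 2:** Let $q$ satisfy Assumption 1, and let $p$ be any PDF. Then
$$L=\Lambda(d_Z)=\min_{f\text{ dominating}}\sqrt{2\operatorname{Var}[f(N)]},\tag{13}$$
where an empty minimum is $+\infty$. Moreover $L>0$, and $A_n\simeq L\sqrt{n\Delta}$ if $L<\infty$.

The expression $\Lambda(d_Z)$ is the analogue of the DMC formulas in [3, Theorem 2] and [4]. The difficulty lies in the converse: the minimizing $f$ need not have an exponential moment, so Theorem 1 need not apply to it.

We use three lemmas. For a threshold $r$, define
$$\tilde X=X-\lfloor X\rfloor\mathbf 1\{|X|>2r\},\tag{14}$$
which replaces large inputs by their fractional parts.

**Lemma 2:** Suppose only that $\mathbb E|N|^{2\eta}<\infty$ for some $\eta>0$. For $\delta$-covert $X$, as $\delta\downarrow0$, the following hold.

1. $\mathbb E\min\{X^2,1\}+\big|\mathbb E[X;|X|\le1]\big|=O(\sqrt\delta)$.
2. Let $f\ge0$ be bounded and twice continuously differentiable, and let $f^*(w)=\max_{|y|\le1}(f+|f'|+|f''|)(w+y)$. Uniformly in $f$,
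$$\mathbb E[f(V);|X|>1]\le\sqrt{2\delta}\,\|f\|+\delta\sup f+O(\sqrt\delta)\,\mathbb Ef^*(N).$$
3. There is an $r_0$ such that $\mathbb P\{|X|>2r\}=O(\sqrt{\delta G(r)}+\delta)$, uniformly in $r\ge r_0$.
4. If $r=r(\delta)\to\infty$, then
$$I(X;Y)\le I(\tilde X;\tilde X+Z)+\tfrac12\mathbb P\{|X|>2r\}\ln\tfrac1\delta+o(\sqrt\delta).\tag{15}$$

The proof is in Appendix A.

**Lemma 3:** Under Assumption 1, choose $r$ so that $G(r)=(\ln\frac1\delta)^{-4}$. For $\delta$-covert $X$ we have $\mathbb P\{|X|>2r\}=o(\sqrt\delta)$ and
$$I(X;Y)\le I(\tilde X;\tilde X+Z)+o(\sqrt\delta).$$
Furthermore, for each fixed $f$ with $\|f\|<\infty$,
$$\mathbb Ef(\tilde X+N)-\mathbb Ef(N)\le\big(\sqrt{2\operatorname{Var}[f(N)]}+o(1)\big)\sqrt\delta.\tag{16}$$

*Proof:* By Lemma 2, part 3), $\omega\triangleq\mathbb P\{|X|>2r\}=O(\sqrt\delta/\ln^2\frac1\delta)$. The first two claims follow, using (15).

Let $\ell=\mathbb E\ell_X$ and $\tilde\ell=\mathbb E\ell_{\tilde X}$, where only the input is averaged. We shall show that $\|\tilde\ell-1\|=O(\sqrt\delta)$. By (5),
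$$\int q\,\frac{(\ell-1)^2}{\max\{\ell,1\}}\le2\delta.$$
On $\{|w|\le w_0\}$ we have $\ell\le b$ and $|\tilde\ell-\ell|\le b\omega$. This region therefore contributes $O(\sqrt\delta)$ to the norm.

Now restrict all norms to $\{|w|>w_0\}$. Write $\ell-1=g+h$, where
$$g=\mathbb E[\ell_X-1;|X|\le1]-\mathbb P\{|X|>1\},\qquad h=\mathbb E[\ell_X;|X|>1].$$
Write $\tilde\ell-1=\tilde g+\tilde h$ in the same way. Part 1) of Lemma 2 also holds for $\tilde X$, because $\omega=o(\sqrt\delta)$. Part 2) of Assumption 1 thus gives $\|g\|+\|\tilde g\|=O(\sqrt\delta)$.

Since $\tilde h=\mathbb E[\ell_X;1<|X|\le2r]\le h$, we have
$$\min\{\tilde h,1\}\le\min\{|\ell-1|,1\}+|g|.$$
The right-hand side has norm $O(\sqrt\delta)$, because $\min\{|\ell-1|,1\}^2\le2(\ell-1)^2/\max\{\ell,1\}$. Minkowski's inequality and part 3) of the assumption give
$$\int q\tilde h^3\le\mathbb P\{|X|>1\}^3\,b\,G(r)^{-b}=O\big(\delta^{3/2}\ln^{4b}\tfrac1\delta\big)=o(\delta).$$
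As $\tilde h^2\le\min\{\tilde h,1\}^2+\tilde h^3$, we obtain $\|\tilde h\|=O(\sqrt\delta)$. This proves the bound on $\|\tilde\ell-1\|$.

Finally, center $f$, and let $f_0$ be $f$ clipped to $[-B,B]$. Then
$$\langle f,\tilde\ell-1\rangle\le\langle f_0,\ell-1\rangle+2B\omega+\|f-f_0\|\,\|\tilde\ell-1\|.$$
Apply (7) to the first term and divide by $\sqrt\delta$. Letting $\delta\downarrow0$ and then $B\to\infty$ gives (16). ∎

The last lemma is an instance of the Mazur–Orlicz theorem [13].

**Lemma 4:** Under Assumption 1,
$$\Lambda(u)=\min\big\{\sqrt{2\operatorname{Var}[f(N)]}:\ \|f\|<\infty,\ \langle f,\ell_x-1\rangle\ge u(x)\text{ for all }x\in\mathcal S\big\}.$$

*Proof:* For feasible $f$ we have $\nu(u)\le\langle f-\mathbb Ef(N),g_\nu\rangle$. Cauchy–Schwarz then bounds $\Lambda(u)$ by the right-hand side.

Conversely, suppose that $c=\Lambda(u)/\sqrt2$ is finite. By scaling, $\nu(u)\le c\|g_\nu\|$ for every $\nu$. Hence
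$$F(g)=\inf_\nu\{c\|g+g_\nu\|-\nu(u)\}$$
is sublinear and satisfies $|F(g)|\le c\|g\|$. The Hahn–Banach and Riesz theorems give an $f$ with $\|f\|\le c$ and $\langle f,g\rangle\le F(g)$ for all $g$. Since $F(1-\ell_x)\le-u(x)$, this $f$ is feasible. ∎

*Proof of Theorem 2:* The second equality in (13) is Lemma 4. Also $\Lambda(d_Z)>0$, because $d_Z(1)>0$. For any dominating $f$, Lemma 3, (4), and (10) give
$$C(\delta)\le\big(\sqrt{2\operatorname{Var}[f(N)]}+o(1)\big)\sqrt\delta.$$
Lemma 1 yields the converse.

For the direct part, fix $\nu\ne0$ with $\|g_\nu\|^2<2$. Put $\gamma=\sqrt{\Delta/n}$ and
$$\mathbb P\{X=x\}=\gamma\nu(x)\quad(x\ne0),\qquad\mathbb P\{X=0\}=1-\gamma|\nu|.\tag{17}$$
Then $p_V/q=1+\gamma g_\nu\ge1-\gamma|\nu|$, so (5) gives $\limsup nD(P_V\|P_N)\le\Delta\|g_\nu\|^2/2<\Delta$.

Take $\tau_n=n^{1/4}$. Given $X=x\ne0$, the variable $\min\{\imath,\tau_n\}$ converges almost surely to $\ln(p(Z)/p(x+Z))$, which may be $+\infty$. Its negative part is uniformly integrable, because $\mathbb E[e^{-\imath}\mid X]\le1$. By (8), the input $0$ contributes a nonnegative amount to $I_n$. Fatou's lemma therefore gives $\liminf I_n/\gamma\ge\nu(d_Z)$. By Lemma 1, $\liminf A_n/\sqrt{n\Delta}\ge\nu(d_Z)$. Take the supremum over $\nu$. ∎

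## V. Examples

### A. Noise satisfying Assumption 1

Let $q(w)\propto e^{-|w/\sigma|^\alpha}$ on $\mathbb R$, or $q(w)\propto w^ke^{-(w/\sigma)^\alpha}$ on $(0,\infty)$, with $\alpha,\sigma>0$ and $k\ge0$. Take $w_0=2$ and $\psi=-(q'/q)\mathbf 1\{|w|>2\}$. Part 1) is immediate. Part 2) follows from Taylor's theorem, since $\max_{|y|\le1}|q''(w+y)|/q(w)\le e^{o(|w|^\alpha)}$.

For part 3), the inequality $|w+x|^\alpha\le\frac54|w|^\alpha+O(|x|^\alpha)$ gives
$$\mathbb E[\ell_x(N)^3]=\int q(w)^3q(w+x)^{-2}\,\mathrm dw\le e^{O(1+|x|^\alpha)},$$
while $G(|x|/2)=O(e^{-c|x|^\alpha})$ for some $c>0$. These families include every example for which [8] finds $L$ exactly.

Next let $q(w)\asymp(1+|w|)^{-1-\alpha}$ and $|q'|+|q''|=O(q)$, as for Student and non-Gaussian symmetric stable PDFs [14]. Then $\ell_x(w)=O((1+|x|)^{1+\alpha})$ uniformly in $w$, and the three parts follow in the same way.

### B. Gaussian noise at the eavesdropper

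Let $N\sim\mathcal N(0,v)$. Suppose that $d_Z(x)\le Jx^2/2$ for all $x$, and that $d_Z(x)/x^2\to J/2$ as $x\to0$. Then $f(w)=Jw^2/2$ is dominating, so $L\le Jv$. If $\nu$ puts mass $\frac12$ on each of $\pm a$, then $\|g_\nu\|^2=\cosh(a^2/v)-1$. Rescaling $\nu$ and letting $a\downarrow0$ gives $L=Jv$.

For standard Laplace receiver noise, $d_Z(x)=|x|-1+e^{-|x|}$, so $L=v$. For standard Cauchy receiver noise, $d_Z(x)=\ln(1+x^2/4)$, so $L=v/2$.

### C. Exponential noise at the eavesdropper

Let $q(w)=e^{-w}$ for $w>0$, and let $p$ be arbitrary. Let $U$ be the least concave majorant of $t\mapsto d_Z(\ln(1+t))$ on $[0,\infty)$. If $U$ is finite and $U(0+)=0$, then
$$L^2=2\int_0^\infty U'(t)^2\,\mathrm dt.\tag{18}$$
Otherwise $L=\infty$.

To see this, note that $\langle\ell_x-1,\ell_y-1\rangle=\min\{e^x-1,e^y-1\}$. So $\ell_x-1\mapsto\mathbf 1_{[0,e^x-1]}$ extends to an isometry onto $L^2(0,\infty)$. By (13), $L^2/2$ is the minimum of $\int\phi^2$ subject to $\int_0^t\phi\ge d_Z(\ln(1+t))$ for all $t$. For feasible $\phi$, the decreasing rearrangement of $|\phi|$ has a concave primitive, which must lie above $U$. Weak majorization gives $\int\phi^2\ge\int U'^2$, and $\phi=U'$ attains this bound.

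For exponential receiver noise of mean $\mu$, (18) gives $L=\sqrt2/\mu$.

## VI. Beyond the Square-Root Law

In this section $p(z)\propto e^{-|z|^\beta}$. Fixing the scale of $p$ loses no generality, since the input and both outputs can be rescaled. The square-root law can fail for two reasons. The first is that the receiver may resolve small inputs much better than the eavesdropper does.

**Theorem 3:** Let $p(z)\propto e^{-|z|^\beta}$ and $q(w)\propto e^{-|w/\sigma|^\alpha}$, with $\alpha,\beta,\sigma>0$. Put $s=1+2\beta$ and $m=2(\alpha-\beta)$.

1. If $\beta>\frac12$ or $\alpha<2\beta+\frac12$, then $0<L<\infty$.

2. If $\beta\le\frac12$ and $2\beta+\frac12\le\alpha\le\beta+1$, that is, $s\le m\le2$, then
$$A_n\simeq\Big(1+\frac sm\Big)K_ZMn\Big(\frac{m\Delta}{sK_NMn}\Big)^{s/(s+m)}.\tag{19}$$
Here $M=\pi/(m\sin(\pi s/m))$ if $m>s$, and $M=(\ln n)/(2s)$ if $m=s$. The other constants are
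$$K_Z=\kappa(\beta),\qquad K_N=\frac{\kappa(\alpha)}{\sigma^{1+2\alpha}},\qquad\kappa(a)=\frac{\Gamma(1+a)^2\sin^2(\pi a/2)}{\pi\,\Gamma(1+1/a)}.$$

3. If $\beta\le\frac12$ and $\alpha>\beta+1$, then
$$A_n=\begin{cases}\Theta(n^{m/(s+m)}),&\alpha<\frac32,\\ \Theta(n(n\ln n)^{-s/4}),&\alpha=\frac32,\\ \Theta(n^{1-s/4}),&\alpha>\frac32,\ \beta<\frac12,\\ \Theta(\sqrt n\ln n),&\alpha>\frac32,\ \beta=\frac12.\end{cases}$$

The proof is in Appendix B. As an example, consider a Laplace eavesdropper. The message length has order $\sqrt n$ for $\beta>\frac14$, order $\sqrt{n\ln n}$ for $\beta=\frac14$, and order $n^{2(1-\beta)/3}$ for $\beta<\frac14$. In the last two cases (19) gives the constant.

The second reason is that heavy tails at the eavesdropper can hide large inputs.

**Theorem 4:** Let $p(z)\propto e^{-|z|^\beta}$ with $\beta>\frac12$. Let $q$ be positive and continuous, with $|w|^{1+\alpha}q(w)\to c_0\in(0,\infty)$ as $|w|\to\infty$ for some $\alpha>0$. If $\alpha>2\beta$, then $0<L<\infty$. If $\alpha\le2\beta$, then
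$$A_n\simeq\sqrt{2n\Delta\;\mathbb E\big[\min\{|N|^\beta,\tfrac12\ln n\}^2\big]}.\tag{20}$$
The right-hand side is asymptotic to
$$\sqrt{\frac{8c_0}{\alpha}\,n\Delta\ln\ln n}\quad(\alpha=2\beta),\qquad\sqrt{\frac{8c_0\beta\,n\Delta}{\alpha(2\beta-\alpha)}}\Big(\frac{\ln n}2\Big)^{1-\alpha/(2\beta)}\quad(\alpha<2\beta).$$

The proof is in Appendix C. With Gaussian receiver noise and $q$ in this class, the square-root law holds exactly when $\mathbb E[N^4]<\infty$. Against a Cauchy eavesdropper the message length then has order $\sqrt n(\ln n)^{3/4}$.

## VII. The Key Length

Define $L(R)$ as in (3), allowing only codes with $\ln|\mathcal K|\le R\sqrt{n\Delta}$. The following result is a counterpart of the DMC tradeoff in [4].

**Proposition 1:** If Assumption 1 holds and $L<\infty$, then for every $R>0$,
$$L(R)=\sup\{\nu(d_Z):\ \|g_\nu\|^2\le2,\ \nu(d_N)-\nu(d_Z)\le R\}.\tag{21}$$
In particular, if $d_Z\ge d_N$ on $\mathcal S$, then a key of length $o(\sqrt n)$ achieves $L$.

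*Proof:* For the direct part, shrink $\nu$ slightly so that both constraints are strict, and use (17). Take the largest permitted key and $\ln|\mathcal M|=(\nu(d_Z)-\theta)\sqrt{n\Delta}+O(1)$. For small $\theta>0$ and large $n$, we have $\ln(|\mathcal M||\mathcal K|)\ge(\nu(d_N)+\theta)\sqrt{n\Delta}$.

It remains to show that the second term of (9) vanishes. For $\rho\in(0,1)$, Taylor's theorem and $1+\gamma g_\nu\ge1-\gamma|\nu|$ give
$$\mathbb E\Big[\Big(\frac{q(N)}{p_V(V)}\Big)^\rho\Big]\le1+\gamma\sum_x\nu(x)\big(\mathbb E[\ell_x(N)^{1+\rho}]-1\big)+O(\gamma^2).$$
As $\rho\downarrow0$, the sum equals $\rho\nu(d_N)+o(\rho)$. Using $\ln(1+v)\le v^\rho/\rho$ with a small fixed $\rho$, we find that the second term of (9) is $O(e^{-\rho\theta\sqrt{n\Delta}/2})$.

For the converse, call the supremum in (21) $L^*$. It is finite, and $\nu=0$ is strictly feasible. Lagrange duality therefore gives a $\lambda\ge0$ with $L^*=\lambda R+\Lambda(u)$, where $u=(1+\lambda)d_Z-\lambda d_N$. Let $X$ be the average input of a code, and take $\tilde X$ from Lemma 3 with $\delta=\Delta/n$. Then
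$$(1-\epsilon)\ln|\mathcal M|\le n\,\mathbb E\,d_Z(\tilde X)+o(\sqrt n).$$
Since $d_N$ is bounded on $[0,1]$, we also have
$$\ln(|\mathcal M||\mathcal K|)\ge I(X^n;V^n)\ge n\,\mathbb E\,d_N(X)-\Delta\ge n\,\mathbb E\,d_N(\tilde X)-o(\sqrt n).$$
Combine these with weights $1+\lambda$ and $\lambda$, and apply Lemmas 3 and 4 to $u$:
$$\big(1-(1+\lambda)\epsilon\big)\ln|\mathcal M|\le\lambda\ln|\mathcal K|+n\,\mathbb Eu(\tilde X)+o(\sqrt n)\le(L^*+o(1))\sqrt{n\Delta}.$$
This proves (21). The last claim follows by letting $R\downarrow0$ slowly with $n$. ∎

## VIII. Concluding Remarks

When the two noises coincide, $-\ln p$ converts the covertness constraint into a bound on information. When they differ, dominating statistics take over this role. Under Assumption 1, the square-root law holds if and only if one exists.

Two questions remain open. We do not know how far Assumption 1 can be weakened; the direct part of Theorem 2 needs only $\|\ell_x\|<\infty$ at the inputs used. We have also not determined the leading constants in part 3) of Theorem 3. There the choice $1/(1+|at|^m)$ made in Appendix B is no longer a characteristic function.

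## Appendix A: Proof of Lemma 2

*Part 1).* Pinsker's inequality gives $|\varphi_N(t)|\,|1-\varphi_X(t)|\le\sqrt{2\delta}$. Choose $t_0>0$ with $|\varphi_N|\ge\frac12$ on $[0,t_0]$. Averaging the real part of $1-\varphi_X$ over this interval gives $\mathbb E\min\{X^2,1\}=O(\sqrt\delta)$. The imaginary part at $t_0$ bounds the truncated mean, since $\sin(t_0x)-t_0x\mathbf 1\{|x|\le1\}=O(\min\{x^2,1\})$.

*Part 2).* We have
$$\mathbb E[f(V);|X|>1]=\mathbb Ef(V)-\mathbb Ef(N)+\mathbb P\{|X|>1\}\,\mathbb Ef(N)-\mathbb E[f(V)-f(N);|X|\le1].$$
Bound the first difference by (7). For the remaining terms, use part 1) and $|f(x+w)-f(w)-xf'(w)|\le x^2f^*(w)$, valid for $|x|\le1$.

*Part 3).* Apply part 2) to a smooth ramp of fixed shape that equals $0$ for $|w|\le r+1$ and $1$ for $|w|\ge r+2$. Then $\|f\|^2\le G(r)$ and $\mathbb Ef^*(N)=O(G(r))$. If $G(r-2)\le\frac12$, the left-hand side of part 2) is at least $\frac12\mathbb P\{|X|>2r\}$.

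*Part 4).* Put $r_1=\delta^{-1/\eta}$. Part 3) gives $\mathbb P\{|X|>2t\}=O(\sqrt\delta\,t^{-\eta}+\delta)$. Integrating this tail bound gives $\mathbb E[\ln|X|;2r<|X|\le2r_1]=o(\sqrt\delta)$.

When $|X|>2r_1$, we have $|V|\ge|X|/2$ with conditional probability at least $\frac12$. Applying (6) to $\eta\ln|2w|\,\mathbf 1\{|w|>r_1\}$ therefore gives
$$\mathbb E[\ln|X|;|X|>2r_1]\le2\,\mathbb E[\ln|2V|;|V|>r_1]\le\frac2\eta\big(\delta+\mathbb E[|2N|^\eta;|N|>r_1]\big)=O(\delta).$$

Let $T=X-\tilde X$ and $\omega=\mathbb P\{T\ne0\}=\mathbb P\{|X|>2r\}=o(\sqrt\delta)$. Fix $\theta>0$. Compare the law of $T$ with the weights $1-\theta\sqrt\delta$ at $0$ and $\theta\sqrt\delta/(4k^2)$ at each integer $k\ne0$, whose sum is below one. This gives
$$H(T)\le-\ln(1-\theta\sqrt\delta)+\omega\ln\frac4{\theta\sqrt\delta}+2\,\mathbb E[\ln|2X|;T\ne0]=\frac\omega2\ln\frac1\delta+(\theta+o(1))\sqrt\delta.$$
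Since $\theta$ is arbitrary and
$$I(X;Y)\le H(T)+I(\tilde X;\tilde X+Z\mid T)\le H(T)+I(\tilde X;\tilde X+Z),$$
we obtain (15). ∎

## Appendix B: Proof of Theorem 3

Theorem 2 gives $L>0$. Below, implied constants may depend on a fixed $\theta\in(0,1]$.

*Step 1: Large inputs, and the case $\beta>\frac12$.* There is a $B_\theta\ge1$ such that
$$|x+y|^\beta\le(1+\theta)|x|^\beta+B_\theta|y|^\beta.\tag{22}$$
Hence $d_Z(x)=\mathbb E|x+Z|^\beta-\mathbb E|Z|^\beta\le(1+\theta)|x|^\beta+O(1)$. For $\beta\le1$ we have $d_Z(x)\le|x|^\beta$. For $\beta>\frac12$ and $|x|\le1$, the symmetry of $p$ and $(u-v)\ln(u/v)\le(u+v)\ln^2(u/v)$ give
$$d_Z(x)\le\mathbb E\big(|x+Z|^\beta-|Z|^\beta\big)^2\le\beta^2x^2\sup_{|y|\le1}\mathbb E|y+Z|^{2\beta-2}=O(x^2).\tag{23}$$

Take $r$ and $\tilde X$ from Lemma 3, so that $r^\alpha=O(\ln\ln\frac1\delta)$. Parts 1) and 3) of Lemma 2 give
$$\mathbb E[|\tilde X|^\beta;|\tilde X|>1]=O(\sqrt\delta+\delta r^\beta)=O(\sqrt\delta).\tag{24}$$
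For $\beta>\frac12$, Lemma 3 and (4) now yield $C(\delta)=O(\sqrt\delta)$. From here on $\beta\le\frac12$.

*Step 2: Reduction to Fourier integrals.* Put $k_Z=\varphi_Z^2/(2\pi p(0))$ and $k_N=\varphi_N^2/(2\pi q(0))$. By Plancherel's theorem,
$$\mathcal I(X)\triangleq\int_0^\infty k_Z\,(1-|\varphi_X|^2)\,\mathrm dt=\frac1{2p(0)}\,\mathbb E\int(p(y-X)-p_Y(y))^2\,\mathrm dy,$$
$$\mathcal D(X)\triangleq\int_0^\infty k_N\,|1-\varphi_X|^2\,\mathrm dt=\frac1{2q(0)}\int(p_V-q)^2.$$
Both noise PDFs peak at zero, so (5) gives, for every input,
$$I(X;Y)\ge\mathcal I(X),\qquad D(P_V\|P_N)\ge\mathcal D(X).\tag{25}$$
If $|X|\le\theta$, then
$$I(X;Y)\le e^{(3\theta)^\beta}\mathcal I(X)+O(\mathbb EX^2).\tag{26}$$
If also $\mathbb EX=0$, then
$$D(P_V\|P_N)\le e^{(3\theta/\sigma)^\alpha}\mathcal D(X)+O((\mathbb EX^2)^2).\tag{27}$$

To prove these, use the upper bound in (5). On $[-2\theta,2\theta]$, the PDFs involved are at least $p(3\theta)$ and $q(3\theta)$, respectively, which gives the first terms. Outside this interval they are at least $p(|y|+\theta)$ and $q(|y|+\theta)$, and Taylor's theorem gives
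$$\operatorname{Var}[p(y-X)]\le\mathbb EX^2\max_{|x|\le\theta}p'(y-x)^2,\qquad|p_V(y)-q(y)|\le\mathbb EX^2\max_{|x|\le\theta}|q''(y-x)|.$$
The resulting quotients are integrable in $y$, which gives the second terms.

Now let $X$ be $\delta$-covert, and put $X'=X\mathbf 1\{|X|\le\theta\}$. Bound $I(\tilde X;\tilde X+Z)$ by the average divergence from $P_{X'+Z}$. The event $|X|\le\theta$ contributes at most $I(X';X'+Z)$. On its complement, convexity bounds the divergence by $|\tilde X|^\beta+1$, which contributes $O(\sqrt\delta)$ by (24). Also $|\varphi_X-\varphi_{X'}|\le2\mathbb P\{|X|>\theta\}=O(\sqrt\delta)$, and $k_Z$ is integrable. Therefore
$$I(X;Y)\le e^{(3\theta)^\beta}\mathcal I(X)+O(\sqrt\delta),\qquad\mathcal D(X)\le\delta.\tag{28}$$

*Step 3: The converse for $\alpha<2$.* The symmetric stable PDF with characteristic function $e^{-|w|^\alpha}$ is positive, continuous, and asymptotic to $\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)t^{-1-\alpha}$ as $t\to\infty$ [14]. Consequently $k_Z$ and $k_N$ are positive and continuous, and
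$$k_Z(t)\sim K_Zt^{-1-s},\qquad k_N(t)\sim K_Nt^{-1-s-m}.\tag{29}$$
The first relation does not require $\alpha<2$.

For $\lambda>0$, maximizing $k_Z(1-|z|^2)-\lambda k_N|1-z|^2$ over $z\in\mathbb C$ gives $k_Z^2/(k_Z+\lambda k_N)$. Hence
$$\mathcal I(X)\le\lambda\delta+\int_0^\infty\frac{k_Z^2}{k_Z+\lambda k_N}\,\mathrm dt.\tag{30}$$
If $m<s$, then $k_Z^2/k_N$ is integrable. The choice $\lambda=\delta^{-1/2}$ then gives $C(\delta)=O(\sqrt\delta)$, which completes part 1).

Let $m\ge s$. Take $M$ as in the theorem, with $1/\delta$ in place of $n$, and define $a$ by
$$\delta=\frac smK_NMa^{s+m}.\tag{31}$$
Then $a^{m-s}/M\to0$, so $a^m=o(\sqrt\delta)$ and $\sqrt\delta=o(Ma^s)$. For fixed $t_0>0$,
$$\int_{at_0}^\infty\frac{v^{m-s-1}}{1+v^m}\,\mathrm dv\sim M,\qquad\int_{at_0}^\infty\frac{v^{m-s-1}}{(1+v^m)^2}\,\mathrm dv\sim\frac smM.\tag{32}$$
For $m>s$ the limits are beta integrals. For $m=s$ both integrals are asymptotic to $\ln(1/a)\sim M$.

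Choose $\lambda=K_Z/(K_Na^m)$ in (30). Any fixed interval $[0,t_0]$ contributes $O(a^m)$ to the integral. On the rest, use (29) and substitute $v=at$. The integral is then asymptotic to $K_ZMa^s$, while $\lambda\delta=(s/m)K_ZMa^s$. Letting $\theta\downarrow0$ in (28) gives
$$C(\delta)\le(1+o(1))(1+s/m)K_ZMa^s.$$
By Lemma 1, this proves the converse in part 2) and in the first case of part 3).

*Step 4: Achievability in part 2).* For $m\le2$, let
$$\varphi_X(t)=\frac1{1+|at|^m}.$$
This is the Linnik distribution [15], an exponential mixture of symmetric stable laws. We have $1-(1+u)^{-2}=u/(1+u)+u/(1+u)^2$. Using this with (29) and (32), as in Step 3, gives
$$\mathcal D(X)\sim\delta,\qquad\mathcal I(X)\sim(1+s/m)K_ZMa^s.$$

Since $1-\varphi_X\le a^m$ on $[0,1]$, we have $\mathbb E\min\{X^2,1\}=o(\sqrt\delta)$. Replacing $X$ by $X\mathbf 1\{|X|\le\theta\}$ therefore changes $\mathcal I$ and $\sqrt{\mathcal D}$ by $o(\sqrt\delta)$. By (27), the new input satisfies $D(P_V\|P_N)\le(e^{(3\theta/\sigma)^\alpha}+o(1))\delta$. It also satisfies $|\imath|\le(2\theta)^\beta\le2$.

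Apply Lemma 1 and (25) with $\tau_n=2$ and $\delta=\Delta'/n$, where $\Delta'e^{(3\theta/\sigma)^\alpha}<\Delta$. Letting $\theta\downarrow0$ and $\Delta'\uparrow\Delta$ proves (19).

*Step 5: Part 3).* Let $a$ equal $\delta^{1/(s+m)}$, $(\delta/\ln\frac1\delta)^{1/4}$, or $\delta^{1/4}$, according as $\alpha<\frac32$, $\alpha=\frac32$, or $\alpha>\frac32$. Let $\Omega(a)=a^s$ if $s<2$, and $\Omega(a)=a^2\ln(1/a)$ if $s=2$. We must show that $A_n=\Theta(n\Omega(a))$ for $\delta\asymp1/n$.

Let $X=\pm a$ with equal probabilities. Then $\mathcal I(X)=\int k_Z\sin^2(at)\,\mathrm dt\asymp\Omega(a)$, and (27) gives
$$D(P_V\|P_N)=O\Big(a^4+\int_0^\infty k_N\min\{a^4t^4,1\}\,\mathrm dt\Big)=O(\delta).$$
Here we use (29) for $\alpha\le\frac32$. For $\alpha>\frac32$ we use $\int t^4k_N<\infty$, which holds because $q'$ is absolutely continuous and $q''$ is square-integrable. Taking $\delta$ to be a small multiple of $1/n$ proves achievability.

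For the remaining converses, note that
$$1-|\varphi_X(t)|^2\le4\,\mathbb E\min\{t^2X^2,1\}.$$
By Lemma 2, this is $O(\min\{(1+t^2)\sqrt\delta,1\})$. Integrating against $k_Z$ gives $\mathcal I(X)=O(\Omega(\delta^{1/4}))$, which settles $\alpha>\frac32$.

If $\alpha=\frac32$, then $s<2$ and $k_N(t)\asymp t^{-5}$ for $t\ge1$. For $u\ge2$, Cauchy–Schwarz and $\mathcal D(X)\le\delta$ give
$$\tfrac13\,\mathbb E[X^2;|X|\le1/u]\,\ln u\le\int_1^ut^{-3}|1-\varphi_X(t)|\,\mathrm dt=O(\sqrt{\delta\ln u}).$$
Taking $u=\sqrt t$, we obtain for $t\ge4$
$$\mathbb E\min\{t^2X^2,1\}\le t^2\,\mathbb E[X^2;|X|\le t^{-1/2}]+t\,\mathbb E\min\{X^2,1\}=O\big(t^2\sqrt{\delta/\ln t}\big).$$
Use this on $[4,1/a]$, the earlier bound on $[0,4]$, and the trivial bound beyond $1/a$. This gives
$$\mathcal I(X)=O\big(\sqrt\delta+a^{s-2}\sqrt{\delta/\ln(1/a)}+a^s\big)=O(a^s).$$
Together with (28) and Lemma 1, this completes the proof. ∎

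## Appendix C: Proof of Theorem 4

Put $\tau=\frac12\ln\frac1\delta$ and $u(x)=\min\{|x|^\beta,\tau\}$, and fix $\theta\in(0,1]$. By (22),
$$u(x+y)\le(1+\theta)u(x)+B_\theta u(y).\tag{33}$$
If $\alpha>2\beta$, then $\|u\|$ stays bounded as $\delta\downarrow0$. Otherwise $\|u\|\to\infty$. In that case $1+\mathbb Eu(N)=o(\|u\|)$, since $\mathbb Eu(N)\le r^\beta+\|u\|\sqrt{G(r)}$ for every $r$.

*Converse.* Apply (15) with $2r=\tau^{1/\beta}$, followed by (4) and the bounds on $d_Z$ in Step 1 of Appendix B. This gives
$$I(X;Y)\le(1+\theta)\,\mathbb E[u(X);|X|>1]+O(\sqrt\delta).$$
Let $f$ be the convolution of $u$ with a fixed smooth PDF supported on $[-1,1]$. By (33), uniformly in $\tau$,
$$u\le(1+\theta)f+O(1),\qquad f\le(1+\theta)u+O(1),\qquad f^*=O(1+u).$$
Also $u(X)\le(1+\theta)u(V)+B_\theta u(N)$. Parts 1) and 2) of Lemma 2 now yield
$$C(\delta)\le(1+\theta)^4\sqrt{2\delta}\,\|u\|+O\big(\sqrt\delta\,(1+\mathbb Eu(N))\big).$$
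This proves the converse in (20), and it proves $L<\infty$ for $\alpha>2\beta$. Since $\ell_1$ is bounded, the direct part of Theorem 2 gives $L>0$.

*Achievability for $\alpha\le2\beta$.* Let $\delta=\Delta'/n$ with $(1+\theta)^2\Delta'<\Delta$. Put $\gamma=\sqrt{2\delta}/\|u\|$ and $\omega=\gamma\,\mathbb Eu(N)=o(\sqrt\delta)$. Let $X$ have mass $1-\omega$ at zero and density $\gamma u(x)q(x)$ elsewhere. Since $d_N(x)=O(\ln(2+|x|))$, we have $\mathbb E\,d_N(X)<\infty$. Moreover $p_V/q=1-\omega+\gamma h$, where
$$h(w)=\frac1{q(w)}\int u(x)q(x)q(w-x)\,\mathrm dx.$$

By the tail condition on $q$, there are $\theta'>0$ and $w_1$, independent of $\tau$, such that $u(x)q(x)\le(1+\theta)u(w)q(w)$ whenever $|w|\ge w_1$ and $|x-w|<\theta'|w|$. For all other pairs $(x,w)$ we have $q(w-x)=O(q(w))$. Hence
$$0\le h\le(1+\theta)u+O(\mathbb Eu(N)).$$
By (5),
$$D(P_V\|P_N)\le\frac{\gamma^2\|h\|^2}{2(1-\omega)}\le\big((1+\theta)^2+o(1)\big)\delta.$$

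For large $n$ we have $\omega\le\sqrt\delta=e^{-\tau}$, and so
$$p_Y(y)\le p(y)+\omega p(0)\le2p(0)e^{-u(y)}.$$
It follows that $\min\{\imath,\tau\}\ge u(Y)-|Z|^\beta-\ln2$. By (33), the conditional mean of the right-hand side given $X=x$ is at least $u(x)/(1+\theta)-O(1)$. Using this for $x\ne0$, and (8) for $x=0$, gives
$$I_n\ge\gamma\Big(\frac{\|u\|^2}{1+\theta}-O(\mathbb Eu(N))\Big)=\Big(\frac1{1+\theta}-o(1)\Big)\sqrt{2\delta}\,\|u\|.$$
Apply Lemma 1 with $\tau_n=\tau$, and let $\theta\downarrow0$ and $\Delta'\uparrow\Delta$.

Finally, $G(r)\sim(2c_0/\alpha)r^{-\alpha}$, so
$$\|u\|^2=\int_0^\tau2v\,G(v^{1/\beta})\,\mathrm dv\sim\begin{cases}(4c_0/\alpha)\ln\tau,&\alpha=2\beta,\\ \dfrac{4c_0\beta}{\alpha(2\beta-\alpha)}\,\tau^{2-\alpha/\beta},&\alpha<2\beta.\end{cases}$$
Since $\tau\sim\frac12\ln n$, this gives (20) and its two explicit forms. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

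[2] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," in *Proc. IEEE ISIT*, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[5] M. Tahmasbi, A. Savard, and M. R. Bloch, "Covert capacity of non-coherent Rayleigh-fading channels," arXiv:1810.07687.

[6] C. Bouette, L. Luzzi, and M. Bloch, "Covert capacity of AWGN channels under average error probability," arXiv:2506.14483.

[7] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over two types of additive noise channels," arXiv:2303.11697.

[8] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over additive-noise channels," *IEEE Trans. Inf. Theory*; arXiv:2402.16475.

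[9] V. V. Prelov, "Asymptotic behavior of the capacity of a continuous channel with large smooth noise," *Probl. Inf. Transm.*, vol. 16, no. 2, 1980.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[11] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge Univ. Press, 2025.

[12] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[13] S. Mazur and W. Orlicz, "Sur les espaces métriques linéaires (II)," *Studia Math.*, vol. 13, 1953.

[14] V. M. Zolotarev, *One-Dimensional Stable Distributions*. Amer. Math. Soc., 1986.

[15] L. Devroye, "A note on Linnik's distribution," *Statist. Probab. Lett.*, vol. 9, 1990.
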